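# LEACE by Reflection: Optimal linear concept erasure as a midpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear concept erasure edits an embedding so that linear predictors can no longer recover a chosen attribute. Belrose et al. showed that one affine map, LEACE, does this with the least mean squared change in every inner-product seminorm at once. We give a short proof by symmetry. The data has a mirror image with the same mean and covariance, and every eraser sends a point and its mirror image to the same place. The cheapest such place is their midpoint, which is the output of LEACE. The proof covers singular covariances, degenerate norms and the bias term together, and it gives the exact excess cost of every other eraser. We also reprove the characterization of linear guardedness, using one hinge loss in place of first-order optimality conditions.

## 1 Introduction

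Removing an attribute $Z$ from an embedding $X$ is a common step in fairness and interpretability work. A useful edit must hide the attribute while disturbing the embedding very little. For linear predictors, Belrose et al. [2] settled both requirements. Hiding $Z$, known as **linear guardedness**, amounts to making the edited embedding uncorrelated with $Z$. Their main theorem says that among the affine maps achieving this, **least-squares concept erasure (LEACE)** makes the smallest edit, whichever inner product is used to measure it.

They give two proofs of that theorem. Both diagonalize the inner product, split the problem into one subproblem per row, and change basis again to solve the subproblems. A further argument then finds the bias.

In this work, we replace these steps with a **reflection** (§4). We construct a mirror image $X'$ of $X$ with three properties:

- $X'$ has the same mean and covariance as $X$, so any affine edit has the same expected cost on both.
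- Every affine eraser sends $X$ and $X'$ to a common point.
- LEACE sends them to their midpoint.

The midpoint of two points minimizes the sum of squared distances to them in every inner product, and the theorem follows.

To make the account complete, we first give a short proof of the characterization of guardedness (§3). The proof of the main theorem does not depend on it. We assume no result from [2].

## 2 Preliminaries

Let $X$ and $Z$ be jointly defined random vectors in $\mathbb R^d$ and $\mathbb R^k$. Whenever these moments exist, write

$$\mu=\mathbb E[X],\qquad \Sigma=\mathrm{Cov}(X,X),\qquad C=\mathrm{Cov}(X,Z).$$

For a positive semidefinite (p.s.d.) matrix $M$, let $\|x\|_M^2=x^TMx$.

We use the elementary properties of the Moore–Penrose pseudoinverse. For any matrix $B$, the product $BB^+$ is the orthogonal projection onto the column space of $B$. If $S$ is symmetric and $W=S^+$, then $W$ is symmetric and

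$$W^+=S,\qquad SW=WS,\qquad SWS=S,\qquad WSW=W.$$

**Definition 2.1 (Eraser).** An affine map $r(x)=Px+b$ on $\mathbb R^d$ is an **eraser** if $\mathrm{Cov}(r(X),Z)=0$, that is, if $PC=0$.

For classification, $Z$ is one-hot, and $Z=j$ means that its $j$th entry is $1$. A *linear predictor* is an affine map $\eta:\mathbb R^d\to\mathbb R^k$. A *convex loss* is a function $\mathcal L(u,z)\in[0,\infty)$ that is convex in the prediction $u\in\mathbb R^k$. Its *trivially attainable loss* is $L_\tau=\inf_u\mathbb E[\mathcal L(u,Z)]$. The next definition comes from [2], which builds on Ravfogel et al. [9].

**Definition 2.2 (Linear Guardedness).** An integrable $X$ **linearly guards** $Z$ if, for every convex loss, it maximizes $\inf_\eta\mathbb E[\mathcal L(\eta(Y),Z)]$ over all integrable $\mathbb R^d$-valued $Y$ jointly defined with $Z$. The infimum is over linear predictors.

## 3 Theoretical Results on Guardedness

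**Theorem 3.1** ([2, §3]). *Let $X$ be integrable, and let $Z$ be one-hot with every entry of $p=\mathbb E[Z]$ positive. The following are equivalent.*

1. *$X$ linearly guards $Z$.*
2. *For every convex loss, no linear predictor has expected loss below $L_\tau$.*
3. *$\mathbb E[X\mid Z=j]=\mu$ for every $j$.*
4. *$C=0$.*
5. *Every linear predictor satisfies statistical parity: $\mathbb E[\eta(X)\mid Z=j]=\mathbb E[\eta(X)]$ for every $j$.*

The implications in §3.1 follow the arguments of [2]. The remaining one, in §3.2, is where our proof differs.

### 3.1 Zero Covariance Implies Linear Guardedness

*Proof of 1 ⇔ 2.* Constant predictors are always available, so the infimum in Definition 2.2 is at most $L_\tau$. It equals $L_\tau$ for $Y=0$. Hence $X$ is a maximizer exactly when its infimum is $L_\tau$. ∎

*Proof of 4 ⇔ 3 ⇔ 5.* Column $j$ of $C$ is $p_j(\mathbb E[X\mid Z=j]-\mu)$, so 4 ⇔ 3. Affine maps commute with expectations, so 3 ⇒ 5. The predictors $x\mapsto(x_i,0,\dots,0)$ give 5 ⇒ 3. ∎

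*Proof of 5 ⇒ 2.* Jensen's inequality within each class gives

$$\mathbb E[\mathcal L(\eta(X),Z)]\ \ge\ \sum_j p_j\,\mathcal L\big(\mathbb E[\eta(X)\mid Z=j],\,j\big)\ =\ \sum_j p_j\,\mathcal L\big(\mathbb E[\eta(X)],\,j\big)\ \ge\ L_\tau.\qquad∎$$

### 3.2 A Hinge Loss Detects Nonzero Covariance

*Proof of 2 ⇒ 4.* Take the convex loss $\mathcal L(u,z)=\max\{0,\,1-(z-p)^Tu\}$. Since $\mathbb E[Z-p]=0$, every constant prediction has expected loss at least $1$.

Suppose $C\neq0$. The integrable variable $\xi=(Z-p)^TC^TX$ has mean $\sum_{i,j}C_{ij}^2>0$. By dominated convergence, $\mathbb E[\min\{\xi,n\}]>0$ for some $n>0$. The predictor $\eta(x)=C^Tx/n$ then has expected loss

$$\mathbb E[\max\{0,\,1-\xi/n\}]=1-\tfrac1n\,\mathbb E[\min\{\xi,n\}]<1\le L_\tau,$$

so condition 2 fails. This completes the proof of Theorem 3.1. ∎

**Remark.** Belrose et al. also show that cross-entropy alone detects $C\ne0$. Their first-order argument needs only the direction used above. For cross-entropy, the best constant prediction is $\log p$, and the gradient $\mathrm{softmax}(u)-z$ is bounded. Differentiating under the expectation, the expected loss of $x\mapsto\log p+tC^Tx$ has derivative $-\mathbb E[\xi]<0$ at $t=0$.

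## 4 Least-Squares Concept Erasure

For one-hot labels, Theorem 3.1 shows that the erasers are exactly the affine maps whose output linearly guards $Z$. We now find the cheapest eraser. From here on, $Z$ may take arbitrary values in $\mathbb R^k$.

### 4.1 LEACE Is a Midpoint

**Theorem 4.1 (LEACE).** *Let $X$ and $Z$ have finite second moments. Define*

$$S=\Sigma^{1/2},\qquad W=S^+,\qquad \Pi=(WC)(WC)^+,\qquad A=S\Pi W.$$

*Then $r^*(x)=x-A(x-\mu)$ is an eraser. For every eraser $r$ and every p.s.d. matrix $M$,*

$$\mathbb E\|r(X)-X\|_M^2=\mathbb E\|r^*(X)-X\|_M^2+\mathbb E\|r(X)-r^*(X)\|_M^2.\tag{1}$$

*In particular, $r^*$ minimizes the mean squared edit among all erasers, for all $M$ at once.*

*Proof.* Since $(I-SW)S=0$, the vector $(I-SW)X$ has zero covariance matrix. It is therefore almost surely constant, and so uncorrelated with $Z$. This says that $SWC=C$. Hence $AC=S\Pi WC=SWC=C$, so $r^*$ is an eraser.

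Define the mirror image

$$X'=X-2A(X-\mu),\qquad\text{so that}\qquad r^*(X)=\tfrac12(X+X').$$

**$X$ and $X'$ have the same mean and covariance.** Both means are $\mu$. From $SWW=W$ we get $SW\Pi=\Pi$, and transposing gives $\Pi WS=\Pi$. Thus $(I-2A)S=S(I-2\Pi)$. The reflection $I-2\Pi$ is an orthogonal matrix, so

$$\mathrm{Cov}(X',X')=S(I-2\Pi)(I-2\Pi)^TS=\Sigma.$$

**Every eraser merges $X$ and $X'$.** Let $r(x)=Px+b$ with $PC=0$. Since $A=SWC(WC)^+W=C(WC)^+W$, we have $PA=0$. Hence $r(X')=r(X)$.

**The midpoint is the best place to merge them.** The function $x\mapsto\|r(x)-x\|_M^2$ is a polynomial of degree at most two, so it has the same expectation at $X$ as at $X'$. Using $r(X')=r(X)$ and then the parallelogram law,

$$\begin{aligned}
\mathbb E\|r(X)-X\|_M^2&=\tfrac12\,\mathbb E\Big[\|r(X)-X\|_M^2+\|r(X)-X'\|_M^2\Big]\\
&=\mathbb E\Big\|\tfrac{X+X'}2-X\Big\|_M^2+\mathbb E\Big\|r(X)-\tfrac{X+X'}2\Big\|_M^2.
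\end{aligned}$$

This is (1). ∎

Because $S=W^+$, we have $r^*(x)=P^*x+b^*$ with

$$P^*=I-W^+\Pi W,\qquad b^*=\mu-P^*\mu.$$

This gives Theorem 4.3 of [2]. If $\mu=0$, then $b^*=0$ and $P^*$ is also optimal among linear maps, which is their Theorem 4.2.

Equation (1) settles uniqueness as well. An eraser $r$ is optimal exactly when $M(r(X)-r^*(X))=0$ almost surely. For positive definite $M$, this means $r(X)=r^*(X)$ almost surely.

**Comparison with prior work.** The proofs in [2, App. E] begin by diagonalizing $M$ and separating the rows of $P$. The algebraic proof then chooses a basis adapted to two nested subspaces and decomposes an arbitrary $P$ in it. The covector proof builds an inner product space of random variables and transports a projection into whitened coordinates. Both need a separate optimization over $b$. Our proof needs none of these steps. The competing eraser enters through the one equation $r(X')=r(X)$, and $M$ appears only in the last step. Later derivations are discussed in Appendix A.

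### 4.2 The Mirror Explains Why LEACE Is Oblique

Consider the example in [2, App. F], where $X_1$ and $Z$ are independent uniform signs and $X=(X_1,\,X_1+Z)$. Here $AX=(0,Z)$, so $X'=(X_1,\,X_1-Z)$. The reflection pairs up the four data points:

$$(1,2)\leftrightarrow(1,0),\qquad(-1,0)\leftrightarrow(-1,-2).$$

The points in each pair are at distance $2$ and must be merged, so every eraser has mean squared Euclidean cost at least $1$. The midpoints $(1,1)$ and $(-1,-1)$ attain this bound. The pairs are vertical while their midpoints lie on the diagonal, so the optimal projection is oblique.

### 4.3 Extension to Convex Costs

When the reflection preserves the whole distribution, the cost need not be quadratic.

**Corollary 4.2.** *Suppose $X'$ has the same distribution as $X$, as it does when $X$ is Gaussian. Then $r^*$ minimizes $\mathbb E[\varphi(r(X)-X)]$ among erasers for every even convex $\varphi:\mathbb R^d\to[0,\infty)$, including every norm.*

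*Proof.* Since $r(X')=r(X)$, the vector $r^*(X)-X$ is the average of $r(X)-X$ and $X'-r(X')$. Convexity and evenness give

$$\varphi(r^*(X)-X)\le\tfrac12\varphi(r(X)-X)+\tfrac12\varphi(r(X')-X').$$

The two terms on the right have equal expectations, which proves optimality. If $X$ is Gaussian, then $X'$ is Gaussian with the same mean and covariance, so the hypothesis holds. ∎

## 5 Limitations and Future Work

The guardedness characterization and the optimality of LEACE are due to Belrose et al. Our contribution is the way they are proved. As in [2], the guarantees concern affine edits and linear predictors. A nonlinear edit can remove covariance without merging mirror pairs, so our lower bound does not apply to it.

The symmetry hypothesis in Corollary 4.2 cannot simply be dropped. If $d=1$ and $C\ne0$, every eraser is constant. LEACE outputs the mean, whereas absolute error is minimized by a median. It would be useful to know how far real embeddings are from their mirror images in distribution.

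## A Additional Related Work

The closest construction to ours is that of Gaintseva et al. [6]. The map $X\mapsto X'$ is their LEACE-Switch, which they obtain as the cheapest affine map reversing the sign of $C$. They identify it as a Householder reflection for standardized data and a binary concept. They also place erasure and switching at $\beta=1$ and $\beta=2$ in the family $I-\beta A$, so the midpoint relation is implicit in their work. We do not use the optimality of their map. We use the fact that it preserves mean and covariance to bound the cost of every eraser from below, and we know of no earlier proof of the LEACE theorem along these lines.

Tello Ayala et al. [10, App. A.5] rederive LEACE by a whitening substitution, for linear maps, the Euclidean norm and an invertible covariance. The theorems of [6] are stated for the Euclidean norm, and they assume that the column space of $C$ lies in that of $\Sigma$. Theorem 4.1 needs none of these assumptions. Holstege et al. [7] solve a variant that also preserves covariance with a task label.

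The problem has a classical counterpart. For centered data and $B=I-P$, it asks us to minimize $\mathrm{tr}(MB\Sigma B^T)$ subject to $BC=C$. This is the algebraic problem behind the Gauss–Markov–Aitken theorem [1], which we do not invoke. The textbook proof of that theorem (see [5]) shows that a cross term vanishes, and it can be adapted to give (1) by a short matrix calculation. The mirror replaces that calculation with a pointwise comparison of two points, which is why it also handles the costs in §4.3.

Averaging over a symmetry is a standard device in convex optimization and statistics. In particular, distributional symmetry has long been used to extend the optimality of least squares beyond quadratic loss [3, 4, 8]. Corollary 4.2 is an analogue of those results for concept erasure.
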